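\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{$H$-infinity Filtering with Delayed Information:\\ A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the $H_\infty$ filtering theorem of Li, Kolmanovsky, Atkins, Lu and Filev for linear systems with a bounded time-varying measurement delay. Stability is read off from one block of their linear matrix inequality (LMI). The gain bound from zero initial data follows by evaluating the LMI at one vector for each lag and averaging over the lag. No Lyapunov--Krasovskii functional, Jensen or Young inequality, or Schur complement is needed. Their design theorem is proved as well. Both proofs allow arbitrary plant matrices. For the original suspension model the strict LMIs turn out to be infeasible, and the same argument yields a replacement that is feasible for every delay bound once the prescribed gain is large enough.
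\end{abstract}

\section{Introduction}

A vehicle that downloads the road profile from a cloud database can use it to estimate the state of its suspension. The data arrive late, by an amount that changes with time, and the estimator has to tolerate this. Li, Kolmanovsky, Atkins, Lu and Filev \cite{Li17}, extending \cite{Li15}, treated the problem by $H_\infty$ filtering. Their main result \cite[Theorem~1]{Li17} is an LMI that guarantees stability and a prescribed $L_2$ gain. A design procedure \cite[Theorem~2]{Li17} follows from it.

Criteria of this kind are usually proved in one of two ways. The first constructs a Lyapunov--Krasovskii functional, estimates its derivative by an integral inequality, and invokes a stability theorem for delay equations \cite{Fridman}. The proof in \cite{Li17} is of this type. It uses a functional with three terms, two applications each of Young's inequality and an integral inequality of Jensen type, and Schur complements. The second way bounds the norm of a delay operator and then applies a small-gain or dissipation argument \cite{KL,FS06,PS}. See \cite{EG} and \cite{TTSP} for recent work in these two directions.

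In this note we apply the LMI directly to the past values of the signal, before integrating over the delay interval. No square of an integral appears, so there is no Jensen inequality or operator norm bound to prove. The delay is handled by a single fact: shifting a nonnegative signal to the right, with zero padding, does not increase its integral over $[0,T]$. Stability requires no theory of delay equations, because the plant and the filter form a cascade.

The closest earlier technique known to us is that of Xu and Lam \cite{XL}; see also \cite{XLZ}. They avoid bounding cross terms by averaging one quadratic form over the delay interval, within a Lyapunov--Krasovskii argument with slack matrices. We borrow this averaging idea. The exchange of integrals that ends our proof is familiar from the input--output approach \cite{KL}, and the change of variables for design is that of Scherer, Gahinet and Chilali \cite{SGC}. Our contribution is to combine these ideas into a proof of the unchanged criterion of \cite{Li17} that needs neither the functional nor the norm bound.

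Section~\ref{sec:II} states the problem. Section~\ref{sec:III} proves the main theorem, and Section~\ref{sec:IV} proves the design theorem. Section~\ref{sec:V} treats the suspension model, and Section~\ref{sec:VI} sums up.

\section{Problem formulation}\label{sec:II}

As in \cite{Li17}, the plant and the filter are
\begin{align}
\dot x_a&=A_ax_a+B_aw, & y_a(t)&=C_{a0}x_a(t)+C_{a1}x_a(t-\tau(t))+D_aw(t), & z&=E_ax_a,\label{plant}\\
\dot{\hat x}&=K_A\hat x+K_By_a, & \hat z&=K_C\hat x.\label{filter}
\end{align}
Until Section~\ref{sec:V}, the coefficients are arbitrary real matrices of compatible sizes.

\begin{assumption}\label{ass}
The delay is measurable and satisfies $0\le\tau(t)\le\tau_M$, where $\tau_M>0$.
\end{assumption}

This assumption is in force throughout. It covers every interval $[\tau_m,\tau_M]$ of delays and places no restriction on their rate of change. The initial data are a continuous history of $x_a$ on $[-\tau_M,0]$ and any vector $\hat x(0)$. For $w\in L_2[0,\infty)$, solving \eqref{plant} and then \eqref{filter} gives a unique locally absolutely continuous solution on $[0,\infty)$. Differential relations are understood almost everywhere.

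With $\eta=(x_a,\hat x)$ and $e=z-\hat z$, the error system is
\begin{equation}\label{ext}
\dot\eta(t)=\bar A\eta(t)+\bar A_dx_a(t-\tau(t))+\bar Bw(t),\qquad e=\bar C\eta,
\end{equation}
where
\[
\bar A=\begin{bmatrix}A_a&0\\K_BC_{a0}&K_A\end{bmatrix},\quad
\bar A_d=\begin{bmatrix}0\\K_BC_{a1}\end{bmatrix},\quad
\bar B=\begin{bmatrix}B_a\\K_BD_a\end{bmatrix},\quad
\bar C=[E_a\ \ {-K_C}].
\]
The goal is that \eqref{ext} be asymptotically stable for $w=0$ and that, for zero initial data,
\begin{equation}\label{gain}
\sup_{0\ne w\in L_2[0,\infty)}\frac{\|e\|_2^2}{\|w\|_2^2}<\gamma^2.
\end{equation}
Measuring the gain from zero initial data is the usual convention, and it is the one used in \cite[Eq.~(25)]{Li17}. We write $I_0=[I\ \ 0]$, so that $I_0\eta=x_a$, and put
\[
C_a=C_{a0}+C_{a1},\qquad
F=\bar A+\bar A_dI_0=\begin{bmatrix}A_a&0\\K_BC_a&K_A\end{bmatrix},\qquad
G=\bar A_d\,[A_a\ \ B_a].
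\]

\section{$H_\infty$ performance analysis}\label{sec:III}

The following is \cite[Theorem~1]{Li17}, with exponential stability in place of asymptotic stability.

\begin{theorem}\label{main}
Fix $K_A,K_B,K_C$ and $\gamma>0$. Suppose that symmetric matrices $P,Q_1,Q_2>0$ satisfy
\begin{equation}\label{lmi}
\mathcal L=\begin{bmatrix}
PF+F\T P+\tau_MI_0\T Q_1I_0&P\bar B&\bar C\T&PG\\
*&-\gamma^2I+\tau_MQ_2&0&0\\
*&*&-I&0\\
*&*&*&-\tau_M^{-1}Q
\end{bmatrix}<0,
\end{equation}
where $Q=\diag\{Q_1,Q_2\}$. Then, for every delay obeying Assumption~\ref{ass}, system \eqref{ext} is exponentially stable and \eqref{gain} holds for zero initial data.
\end{theorem}

\begin{proof}
\emph{Stability.} The first block of \eqref{lmi} gives $PF+F\T P<0$. Hence $F$ is Hurwitz, and so are its diagonal blocks $A_a$ and $K_A$. Let $w=0$. Then $x_a$ decays exponentially, and so does $y_a$, because the delay is bounded. By variation of constants, so does the state $\hat x$ of the stable filter \eqref{filter}. All these bounds are proportional to the norm of the initial data.

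\emph{Gain.} The quadratic form of $\mathcal L$ at a vector $(\eta,w,c,v)$ is
\begin{equation}\label{form}
2\eta\T P(F\eta+\bar Bw+Gv)+2c\T\bar C\eta-|c|^2-\gamma^2|w|^2
+\tau_M\,\xi\T Q\xi-\tau_M^{-1}v\T Qv,
\end{equation}
where $\xi=(I_0\eta,w)$. Along a solution with zero initial data, extend $\xi(t)=(x_a(t),w(t))$ by zero to $t<0$ and let $q=\xi\T Q\xi\ge0$. For $0\le\theta\le\tau_M$ put
\[
v_\theta(t)=\begin{cases}-\tau_M\,\xi(t-\theta),&\theta\le\tau(t),\\ 0,&\theta>\tau(t).\end{cases}
\]
Since $x_a(t-\tau(t))=x_a(t)-\int_0^{\tau(t)}[A_a\ \ B_a]\,\xi(t-\theta)\,d\theta$, equation \eqref{ext} says that $\dot\eta$ is the average of $F\eta+\bar Bw+Gv_\theta$ over $\theta\in[0,\tau_M]$.

The form \eqref{form} is nonpositive at $(\eta,w,e,v_\theta)$, and $v_\theta\T Qv_\theta\le\tau_M^2\,q(t-\theta)$. Averaging over $\theta$ therefore gives
\[
\frac{d}{dt}\big(\eta\T P\eta\big)+|e|^2-\gamma^2|w|^2\le\int_0^{\tau_M}\big[q(t-\theta)-q(t)\big]\,d\theta .
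\]
Integrate over $t\in[0,T]$. The right side becomes nonpositive, because for each $\theta$
\[
\int_0^T\big[q(t-\theta)-q(t)\big]\,dt=-\int_{T-\theta}^Tq(t)\,dt\le0.
\]
As $\eta(0)=0$ and $P\ge0$, letting $T\to\infty$ yields
\begin{equation}\label{weak}
\|e\|_2\le\gamma\|w\|_2 .
\end{equation}
The strict inequality \eqref{lmi} remains true for a slightly smaller $\gamma$, so \eqref{gain} follows.
\end{proof}

\begin{remark}\label{semi}
The derivation of \eqref{weak} inverts no matrix. It uses only $P,Q_1,Q_2\ge0$ and $\mathcal L\le0$.
\end{remark}

\begin{remark}
The discarded quantity $\int_0^{\tau_M}\int_{T-\theta}^Tq(t)\,dt\,d\theta$ is the part $V_1+V_2$ of the functional in \cite{Li17}. Here it arises as a remainder, and only its sign matters.
\end{remark}

\section{Filter design}\label{sec:IV}

We now recover \cite[Theorem~2]{Li17}, using the same change of variables \cite{SGC}. For square matrices $X,Y,\mathcal A$ of the size of $A_a$ and matrices $\mathcal B,\mathcal C$ of compatible sizes, define
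\begin{gather*}
H=\begin{bmatrix}A_aX&A_a\\ \mathcal A&YA_a+\mathcal BC_a\end{bmatrix},\qquad
T_1=H+H\T,\qquad
T_2=\begin{bmatrix}B_a\\YB_a+\mathcal BD_a\end{bmatrix},\\
T_3=\begin{bmatrix}XE_a\T-\mathcal C\T\\E_a\T\end{bmatrix},\qquad
T_4=\begin{bmatrix}0&0&X\\ \mathcal BC_{a1}A_a&\mathcal BC_{a1}B_a&I\end{bmatrix}.
\end{gather*}
The design conditions of \cite{Li17} are
\begin{equation}\label{design}
W=\begin{bmatrix}X&I\\I&Y\end{bmatrix}>0,\qquad
\begin{bmatrix}
T_1&T_2&T_3&T_4\\
*&-\gamma^2I+\tau_MQ_2&0&0\\
*&*&-I&0\\
*&*&*&-\tau_M^{-1}\diag\{Q_1,Q_2,Q_1^{-1}\}
\end{bmatrix}<0.
\end{equation}

\begin{theorem}\label{syn}
Fix $\gamma>0$, and let \eqref{design} hold with symmetric $X,Y,Q_1,Q_2>0$. Then $I-XY$ is invertible. For any square $M,N$ with $MN\T=I-XY$, the gains
\[
K_A=N^{-1}\big[\mathcal A-YA_aX-\mathcal BC_aX\big](M\T)^{-1},\qquad
K_B=N^{-1}\mathcal B,\qquad K_C=\mathcal C(M\T)^{-1}
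\]
satisfy the hypothesis, and hence the conclusions, of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
If $XYa=a$, then $W$ annihilates $(Ya,-a)$, so $a=0$. Thus $I-XY$, $M$ and $N$ are invertible. Put
\[
\Phi_1=\begin{bmatrix}X&I\\M\T&0\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}I&Y\\0&N\T\end{bmatrix},\qquad P=\Phi_2\Phi_1^{-1}.
\]
Since $\Phi_1\T P\Phi_1=\Phi_1\T\Phi_2=W$, the matrix $P$ is symmetric and positive definite, and $\Phi_1\T P=\Phi_2\T$. Block multiplication gives
\[
\Phi_2\T F\Phi_1=H,\qquad \Phi_2\T\bar B=T_2,\qquad \Phi_1\T\bar C\T=T_3,\qquad
[\Phi_2\T G\ \ \ \Phi_1\T I_0\T]=T_4 .
\]
Let $(\eta,w,c,v)\ne0$ and $x=I_0\eta$. By these identities, the quadratic form of the second matrix in \eqref{design} at $(\Phi_1^{-1}\eta,w,c,v,s)$ is \eqref{form} with $\tau_Mx\T Q_1x$ replaced by $2s\T x-\tau_M^{-1}s\T Q_1^{-1}s$. The two agree for $s=\tau_MQ_1x$. Hence \eqref{form} is negative, which is \eqref{lmi}.
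\end{proof}

\begin{remark}
For fixed $Q_1$, conditions \eqref{design} are LMIs in the other unknowns. After solving them one may take $N=I$ and $M=I-XY$.
\end{remark}

\section{Suspension example}\label{sec:V}

This section is not needed for the proofs above. In the quarter-car model of \cite{Li17}, the five entries of $x_a$ are tire deflection, wheel velocity, suspension deflection, body velocity and road velocity. The masses, stiffnesses and damping are positive, and
\[
A_a=\begin{bmatrix}
0&1&0&0&-1\\[2pt]
-\frac{k_{us}}{M_{us}}&-\frac{c_s}{M_{us}}&\frac{k_s}{M_{us}}&\frac{c_s}{M_{us}}&0\\[2pt]
0&-1&0&1&0\\[2pt]
0&\frac{c_s}{M_s}&-\frac{k_s}{M_s}&-\frac{c_s}{M_s}&0\\[2pt]
0&0&0&0&0
\end{bmatrix},\quad
C_{a0}=\begin{bmatrix}0&I_3&0\\0&0&0\end{bmatrix},\quad
C_{a1}=\begin{bmatrix}0&0&0\\0&0&1\end{bmatrix}.
\]
We saw that \eqref{lmi} forces $A_a$ to be Hurwitz. This $A_a$ has a zero row, so \emph{neither \eqref{lmi} nor \eqref{design} is feasible for the suspension model}. The theorems are not vacuous in general. If $A_a$ and $K_A$ are Hurwitz, take $Q=I$ and solve $PF+F\T P=-\bar C\T\bar C-I$; then \eqref{lmi} holds for large $\gamma$ and small $\tau_M$.

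No filter can make a constant road velocity decay, so for this model the appropriate stability requirement is $x_a-\hat x\to0$. Filters of observer form are the standard means to this end; see \cite{FS01} for delay systems. Remark~\ref{semi} covers them.

\begin{theorem}\label{susp}
Assume $C_{a1}A_a=0$, as in the suspension model, and fix $\gamma>0$. Let symmetric $S,Q_2>0$ and a matrix $Z$ satisfy
\begin{equation}\label{obs}
\begin{bmatrix}
SA_a-ZC_a+(SA_a-ZC_a)\T+E_a\T E_a&SB_a-ZD_a&-ZC_{a1}B_a\\
*&-\gamma^2I+\tau_MQ_2&0\\
*&*&-\tau_M^{-1}Q_2
\end{bmatrix}<0 .
\end{equation}
Take $K_B=S^{-1}Z$, $K_A=A_a-K_BC_a$ and $K_C=E_a$. Then $x_a-\hat x$ decays exponentially when $w=0$, and \eqref{gain} holds for zero initial data. For the suspension model and any $\tau_M>0$, inequality \eqref{obs} is feasible for all sufficiently large $\gamma$.
\end{theorem}

\begin{proof}
Let $J=[I\ \ {-I}]$ and $d=J\eta=x_a-\hat x$. The first block of \eqref{obs} shows that $K_A$ is Hurwitz. When $w=0$, the signal $C_{a1}x_a$ is constant on $[0,\infty)$, so $\dot d=K_Ad$ for $t\ge\tau_M$. This proves the decay.

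Next take $P=J\T SJ$ and $Q_1=0$. We have
\[
JF=K_AJ,\qquad J\bar B=B_a-K_BD_a,\qquad JG=[0\ \ {-K_BC_{a1}B_a}],\qquad \bar C=E_aJ.
\]
Thus, for $v=(v_1,v_2)$, the form \eqref{form} equals the quadratic form of \eqref{obs} at $(d,w,v_2)$ minus $|c-E_ad|^2$. Hence $\mathcal L\le0$, and Remark~\ref{semi} gives \eqref{weak}. Decreasing $\gamma$ slightly in \eqref{obs} gives \eqref{gain}.

For the suspension model, the kernel of $C_a$ is spanned by the first coordinate vector, which $C_aA_a$ does not annihilate. So $(C_a,A_a)$ is observable, and $A_a-KC_a$ is Hurwitz for some $K$. With $Z=SK$, the Lyapunov equation provides $S>0$ for which the first block of \eqref{obs} is $-3I$. Choose
\[
\kappa>\|ZC_{a1}B_a\|^2,\qquad Q_2=\tau_M\kappa I,\qquad
\gamma^2>\|SB_a-ZD_a\|^2+\tau_M^2\kappa .
\]
Applying $2d\T u\le|d|^2+|u|^2$ to the two cross terms proves \eqref{obs}.
\end{proof}

\section{Conclusions}\label{sec:VI}

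For bounded measurable delays and arbitrary plant matrices, the filtering criterion of \cite{Li17} follows from the triangular form of the error system and one average of the LMI over the lag. The design formulas follow by substitution. The gain argument also accepts semidefinite weights, and this yields a condition that can be met by the suspension model, for which the original strict inequalities have no solution.

\begin{thebibliography}{99}

\bibitem{Li17}
Z.~Li, I.~Kolmanovsky, E.~Atkins, J.~Lu, and D.~Filev, ``$H$-infinity filtering for cloud-aided semi-active suspension with delayed information,'' arXiv:1701.02714, 2017.

\bibitem{Li15}
Z.~Li, I.~Kolmanovsky, E.~Atkins, J.~Lu, and D.~Filev, ``$H_\infty$ filtering for cloud-aided semi-active suspension with delayed road information,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~12, pp.~275--280, 2015.

\bibitem{Fridman}
E.~Fridman, ``Tutorial on Lyapunov-based methods for time-delay systems,'' \emph{European Journal of Control}, vol.~20, pp.~271--283, 2014.

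\bibitem{KL}
C.-Y.~Kao and B.~Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol.~40, pp.~1429--1434, 2004.

\bibitem{FS06}
E.~Fridman and U.~Shaked, ``Input--output approach to stability and $L_2$-gain analysis of systems with time-varying delays,'' \emph{Systems \& Control Letters}, vol.~55, pp.~1041--1053, 2006.

\bibitem{PS}
H.~Pfifer and P.~Seiler, ``An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems,'' arXiv:1504.02502, 2015.

\bibitem{EG}
I.~El~Haskouki and H.~Gernandt, ``Dissipativity properties of a class of nonlinear time-delay systems via Bessel-Legendre inequalities,'' arXiv:2607.03808, 2026.

\bibitem{TTSP}
A.~Talitckii, E.~S.~Tognetti, P.~Seiler, and M.~M.~Peet, ``A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization,'' arXiv:2610.37354, 2026.

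\bibitem{XL}
S.~Xu and J.~Lam, ``Improved delay-dependent stability criteria for time-delay systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~3, pp.~384--387, 2005.

\bibitem{XLZ}
S.~Xu, J.~Lam, and Y.~Zou, ``New results on delay-dependent robust $H_\infty$ control for systems with time-varying delays,'' \emph{Automatica}, vol.~42, no.~2, pp.~343--348, 2006.

\bibitem{SGC}
C.~Scherer, P.~Gahinet, and M.~Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, no.~7, pp.~896--911, 1997.

\bibitem{FS01}
E.~Fridman and U.~Shaked, ``A new $H_\infty$ filter design for linear time delay systems,'' \emph{IEEE Transactions on Signal Processing}, vol.~49, no.~11, pp.~2839--2843, 2001.

\end{thebibliography}
\end{document}
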